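# Conditional Hardness beyond 1 + 1/e for K-Means Clustering of Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assume the Unique Games Conjecture, and assume that **NP** has no randomised subexponential algorithms. We prove that K-means with unrestricted centroids cannot be approximated in polynomial time within $1.369$ on binary data, nor within $1.38$ on real data. For K-median of binary data under the $L_1$ cost the bound is $1.416$. All three exceed $1+\frac1e\approx1.3679$, the bound given by the Johnson Coverage Hypothesis. We also give, with no assumptions, a real data set on which the standard linear relaxation of K-means has gap $\frac85-\epsilon$.

## 1 Introduction

In K-means we look for $k$ centroids, anywhere in the space, that minimise the sum of squared Euclidean distances from the data to the closest centroid. In K-median we use $L_1$ distances instead. Swap search approximates K-means within $9+\epsilon$ [14], and Tatti [19] showed that the ratio drops to $3+\epsilon$ on binary data. For real data, recent algorithms achieve $3+\ln 2+\epsilon$ [1] and $\frac{11}{3}+\epsilon$ [6].

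Lower bounds for arbitrary algorithms are much smaller. K-means is **NP**-hard to approximate within $1.06$ [8], and within $1.07$ under the Unique Games Conjecture (UGC) [7]. The Johnson Coverage Hypothesis gives $1+\frac1e-\epsilon$ for both K-means and K-median [8]. Larger bounds are known when the centroids must come from a given list. Anand and Lee [2] obtained $1.416$ for K-median under UGC, but in a general metric space.

The value $1+\frac1e$ is a natural barrier. Suppose that every point pays $1$ in the optimal solution, and that $o(k)$ centroids are enough to serve every point at cost $2$. Then adding centroids greedily closes a $1-\frac1e$ fraction of the difference. To pass the barrier we need hard data in which cost $2$ is expensive to obtain, and only cost $3$, the constant of [19], is cheap.

In this paper we construct such data. Assuming UGC, and that **NP** has no randomised subexponential algorithms, we obtain the bounds $1.369$ for binary K-means, $1.38$ for real K-means, and $1.416$ for binary K-median. The first improvement is numerically small, but it shows that under these assumptions $1+\frac1e$ is not the approximation threshold, even for binary data. We do not determine the threshold. The same construction gives an unconditional integrality gap of $\frac85-\epsilon$ for real data, improving the gap $1.2157$ of [12].

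The covering problem that we start from and the trade-off between the costs $1$, $2$ and $3$ are those of [2]. Our main contributions are an embedding of that problem into the hyper-cube and an inequality that controls arbitrary real centroids. The embedding uses locally dense codes [9] and their tensor powers [3], in the spirit of the short code [5].

## 2 Inequality Lemma

In this section we bound how much a single centroid can help a set of well separated points. Throughout the paper, $D\ge2$ is an integer and $q=D-1$. We often use the standard fact that, for weights $w_y\ge0$ with sum $W>0$ and any vector $c$,

$$\sum_y w_y\|y-c\|^2\ \ge\ \frac1{2W}\sum_{y,z}w_yw_z\|y-z\|^2. \tag{1}$$

We call a finite set $Y$ of vectors *$D$-separated* if there is a graph on $Y$ such that

1. squared distances are at least $2$ between distinct points, and at least $4$ between distinct non-adjacent points;
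2. any two common neighbours of an adjacent pair are adjacent;
3. every clique has at most $D$ points.

We look for functions $A:[0,\omega]\to[0,1]$ such that

$$\sum_{y\in Y}w_y\|y-c\|^2\ \ge\ \sum_{y\in Y}A(w_y)-1\qquad\text{for all } w:Y\to[0,\omega]. \tag{2}$$

**Lemma 1.** *Let $\alpha>0$, $\omega>1$, $\theta=\alpha^2D/4\le\frac12$ and $r_0=\theta/(\omega-1)$. Assume that $\sqrt{r_0}+\sqrt{3/2-\theta}\le\sqrt2$. Define*

$$\varphi(w)=\min\left(\frac{1-w}2,\ \alpha\sqrt{\frac{1-w}w}\right),\qquad A(w)=\begin{cases}w\,(1-\theta+\varphi(w)),&w\le1,\\ 1-\theta+(w-1)r_0,&1\le w\le\omega.\end{cases}$$

*Then (2) holds for every $D$-separated set $Y$ and every vector $c$.*

*Proof.* Assume first that all weights are at most $1$, and that their sum $W$ is positive. Write

$$X_y=\sum_{z\ne y}w_z\left(\tfrac12\|y-z\|^2-1\right)\ge0.$$

Then (1) reads

$$\sum_yw_y\|y-c\|^2\ \ge\ W-1+\frac1W\sum_yw_y(1-w_y+X_y). \tag{3}$$

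Call $y$ *central* if $1-w_y+X_y<(1-w_y)W/2$. This can only happen when $W>2$. We claim that central points are pairwise adjacent.

Let $y$ and $y'$ be central and non-adjacent, with midpoint $p$. In $X_y+X_{y'}$ the coefficient of $w_z$ is at least $1$, unless $z$ is a common neighbour of $y$ and $y'$. For a common neighbour it is at least $\|z-p\|^2-1$, by the parallelogram law. The common neighbours are pairwise non-adjacent by property 2. Hence, by (1), any subset of them satisfies $\sum(2-\|z-p\|^2)\le2$. It follows that $X_y+X_{y'}\ge W-2$. With $\sigma=w_y+w_{y'}$, adding the two conditions for centrality gives $W-\sigma<W-\sigma W/2$, which contradicts $W>2$.

Thus there are at most $D$ central points. For each of them,

$$w_y\varphi(w_y)\le\alpha\sqrt{w_y(1-w_y)}\le\frac{w_y(1-w_y)}W+\frac{\alpha^2W}4.$$

For the other points, $\varphi(w_y)\le(1-w_y+X_y)/W$. So the right side of (3) is at least $W-1+\sum_yw_y\varphi(w_y)-\theta W$, which proves (2).

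Now allow weights up to $\omega$. If $\|y-c\|^2\ge r_0$ for all $y$, apply the first case to the weights $\min(w_y,1)$. The remaining weight contributes at least $r_0$ per unit, as required.

Otherwise some $y$ has $\|y-c\|^2<r_0$. Every other $z$ then has $\|z-c\|^2\ge\frac32-\theta$, so $w_z\|z-c\|^2\ge A(w_z)$. Since $A(w_y)\le1$, the lemma follows. □

For K-median we can take the centroids to be binary, and then a stronger inequality holds.

**Lemma 2.** *Let $Y$ be $D$-separated, and assume that the squared distances on $Y\cup\{c\}$ satisfy the triangle inequality. Then (2) holds with $A(w)=\min(2w,\,w+1/D)$ and $\omega=q/D$.*

*Proof.* Let $G$ be piecewise linear with $G(0)=1$, $G(1)=1/D$, and $G(r)=0$ for $r\ge2$. Then $A(w)\le wr+G(r)$ for all $r\ge0$, so it suffices to show that $\sum_yG(\|y-c\|^2)\le1$.

The points with $\|y-c\|^2<2$ form a clique, so there are at most $D$ nonzero terms. Let $r$ be the smallest squared distance. If $r\ge1$, each term is at most $1/D$. Otherwise the other squared distances are at least $2-r$, and the sum is at most $(1-rq/D)+qr/D=1$. □

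Each of our data points will depend on the best of $D$ points of $Y$. The next lemma turns (2) into a bound for this quantity.

**Lemma 3.** *Let $A(\omega)=1$ and $A(w)\le2w$. Assume that (2) holds for every $c$ in a set $O$ of size $\kappa|Y|$, where $\kappa<1$. Let $B$ satisfy*

$$B\ge\frac Dq\int_0^{\omega^{1/q}}\bigl(1-A(x^q)\bigr)\,dx\qquad\text{and}\qquad B\ge(1-\kappa)\,\omega^{1/q}.$$

*Put $r(y)=\min\bigl(2,\min_{c\in O}\|y-c\|^2\bigr)$. If $y_1,\dots,y_D$ are independent uniform points of $Y$, then*

$$\mathbb E\,\min_ir(y_i)\ \ge\ (1-\kappa)^D/B^q.$$

*Proof.* Group the points with $r(y)<2$ by their closest centroid and apply (2) to each group. Use $A(w)\le2w$ for the rest. For any weights this gives $\sum_yw_yr(y)\ge\sum_yA(w_y)-\kappa|Y|$.

List the values $r(y)$ in decreasing order as a step function $r(u)$ on $[0,1]$. Let $u_0=(1-\kappa)/B$ and $w(u)=\min\bigl((u/u_0)^q,\omega\bigr)$. Use the weights $w((i+\tau)/|Y|)$ for $i=0,\dots,|Y|-1$, and average over $\tau\in[0,1]$. We get

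$$\int_0^1w(u)r(u)\,du\ \ge\ \int_0^1A(w(u))\,du-\kappa\ \ge\ 1-\frac{u_0qB}D-\kappa=\frac{1-\kappa}D.$$

The expected minimum is $\int_0^1Du^qr(u)\,du$, which is at least $Du_0^q$ times the left side. □

## 3 Construction of the Data

In this section we turn a covering problem into a data set. A data set may contain repeated points.

The input is a set $V$ and a list $H$ of $n$ tuples from $V^D$. In each coordinate, every element of $V$ occurs equally often. We call $H$ *$\epsilon$-mixing* if every $g:V\to[0,1]$ satisfies

$$\mathbb E_{(v_1,\dots,v_D)\in H}\prod_ig(v_i)\ \ge\ \bigl(\mathbb E_{v\in V}\,g(v)\bigr)^D-\epsilon.$$

Fix $0<\epsilon\le\frac1{10}$ and an integer $t\ge1$. Choose $b$ with $D^2/2^b\le\epsilon$, and set

$$s=t\lceil100/\epsilon^2\rceil,\qquad\eta=t/s,\qquad\rho=12ts^2,\qquad d=12(2D-1)s^2,\qquad S=s^d.$$

Let $Q$ be a power of two with $Q^{\rho/2}\ge n^D$. Asymptotic notation refers to $Q\to\infty$, with constants depending on $D$, $\epsilon$ and $t$. The constant in $O(\epsilon)$ depends only on $D$.

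We build a binary and a real version of the data together. Put $h=1$ for the binary version and $h=1-1/D$ for the real version.

### The code

We identify binary words with their supports. Take a binary BCH code on an index set $I$ of size $Q-1$, with minimum distance greater than $2(s-t)$ and at most $Q^{s-t}$ cosets. Split $I$ into $s$ nearly equal blocks. There are $\Omega(Q^s)$ words with exactly one index in each block, so some coset contains $\Omega(Q^t)$ of them.

Call a word *even* if it lies in the BCH code and meets every block evenly. Call it *odd* if it lies in the chosen coset and meets every block oddly. The even and odd words form a linear code $C$ with the following properties.

* A nonzero even word has size greater than $2(s-t)$, and an odd word has size at least $s$.
* There are at most $Q^{j-s+t}$ odd words of size $j$, because any $j-s+t$ of the indices determine the word.
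* There are $\Theta(Q^t)$ odd words of size $s$. Two of them share fewer than $t$ indices.

The code $C^{\otimes j}$ consists of the subsets of $I^j$ whose axis-parallel fibres all lie in $C$. Its minimum distance is $s^j$. We call the elements of $I^j$ *positions*.

A *box* is a product $u_1\times\dots\times u_j$ of odd words that has fewer than $2(1-\eta)s^j$ positions. A box satisfies $\sum_i(|u_i|-s)<s$, so there are $O(Q^{tj+s})$ boxes.

**Lemma 4.** *If the words of a nonzero subspace of $C^{\otimes j}$ together cover fewer than $2(1-\eta)s^j$ positions, then the subspace is spanned by a single box.*

*Proof.* Consider the span of all fibres in direction $i$. If it contains a nonzero even word, then more than $2(s-t)$ values of the $i$th index have a nonzero slice. Each such slice has at least $s^{j-1}$ positions, a contradiction.

So the span is $\{0,u_i\}$ for an odd word $u_i$. The only nonzero word with such fibres in every direction is $u_1\times\dots\times u_j$. □

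Let $\Sigma=\mathbb F_2^b$. A *table* is a map $f:I^d\to\Sigma$ whose $b$ components lie in $C^{\otimes d}$. A *line* is a set of tables $\{f+\lambda a:\lambda\in\Sigma\}$, where $a$ is a box. The line is *short* if $|a|=S$. Each table lies on $N=\Theta(Q^{td})$ short lines and on $O(Q^{td+s})$ lines in total.

Two distinct tables are *adjacent* if they lie on a common line, which is then unique. Distinct tables differ in at least $S$ positions. By Lemma 4, non-adjacent ones differ in at least $2(1-\eta)S$ positions.

Every triangle lies on a line. Indeed, suppose that $\lambda a+\lambda'a'=\lambda''a''$ for boxes $a\ne a'$ and $a''$, with nonzero coefficients. If $\lambda\neq\lambda'$, the components of the left side span two dimensions, which is impossible. If $\lambda=\lambda'$, then $a+a'=a''$. This is also impossible, because every box has an odd number of positions with all indices in the first block.

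### Lines that can lie close together

Fix a table $f$ and a set $Z\subseteq I$ of size at most $L=16dS$. Consider a short line written as $\{f+g+\lambda a\}$. Let $J$ be the set of indices that occur in $a$ or in the support of $g$, and let $P=\operatorname{supp}(g)\setminus Z^d$.

We say that the line *fits* $(f,Z)$ if it can be written so that

* **(F1)** no word of $C$ contained in $J$ has between $1$ and $s-t$ indices outside $Z$;
* **(F2)** $h\,|a\setminus Z^d|+2\,|P\setminus a|\le(h+2-\epsilon/2)S$.

The tensor power is used to make the number of such lines only slightly larger than $N$.

**Lemma 5.** *The number of lines that fit $(f,Z)$ is $O(Q^{td+2s^2})$.*

*Proof.* If $P$ is empty, there are $O(1)$ choices for $g$ and $N$ choices for $a$. So assume that $P$ is not empty.

If $a\subseteq Z^d$, then (F2) gives $|P|\le\frac32S$. Otherwise (F1) gives $|a\setminus Z^d|\ge(1-\eta)S$, and (F2) gives

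$$|P\setminus a|\le(1-\epsilon/5)S. \tag{4}$$

In both cases $|P|<2(1-\eta)^2S$.

Let $P_i$ consist of the positions of $P$ whose $i$th index is outside $Z$. Let $p_i$ be the set of these indices, and suppose that it is not empty. The slices of the components of $g$ at the indices in $p_i$ span a subspace of $C^{\otimes(d-1)}$. By (F1), each position covered by this subspace accounts for more than $s-t$ positions of $P_i$. Hence the subspace covers fewer than $2(1-\eta)s^{d-1}$ positions. By Lemma 4, $P_i$ is the product of $p_i$ and a box. Moreover, $|P_i|>(1-\eta)S$ and $|p_i|\le2s$.

By symmetry, assume that $P_1=p_1\times u_2\times\dots\times u_d$ is not empty. Any other nonempty $P_i$ meets $P_1$, since $|P|<2(1-\eta)S$. Take a common position and change its $i$th index within $p_i$. The result stays in $P_i$ and keeps its first index, so it is in $P_1$. Thus $p_i\subseteq u_i$.

Consequently, $g$ uses only indices in $Z\cup p_1\cup u_2\cup\dots\cup u_d$. There are $O(Q^{td+3s})$ choices for $p_1,u_2,\dots,u_d$, and then $O(1)$ choices for $g$.

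It remains to choose $a=a_1\times\dots\times a_d$. There are $O(1)$ choices with $a\subseteq Z^d$. Otherwise (4) gives $|P_1\cap a|>\eta S$. If $|u_i|=s$ and $a_i\ne u_i$, then $|a_i\cap u_i|<t$, so $|P_1\cap a|<\eta S$, a contradiction. Therefore $a_i=u_i$ in all but at most $s$ directions, which leaves at most $Q^{ts}$ choices. Finally, $3s+ts\le2s^2$. □

### The data

Define a hypergraph whose vertex set $\Omega$ consists of all pairs $(f,v)$, where $f$ is a table and $v\in V$. For every sequence $f_1,\dots,f_D$ of distinct tables on a short line, and every tuple $(v_1,\dots,v_D)$ in $H$, add the edge $\{(f_1,v_1),\dots,(f_D,v_D)\}$. Edges are counted with multiplicity.

This hypergraph is regular, of degree $\Delta\ge N$. Any two vertices lie in at most $\Delta_2=O(n)$ common edges.

Let $R$ contain each vertex independently with probability $\xi=Q^{-2\rho}$. Let $\nu=\xi|\Omega|$ and $m=\Delta\xi^q\nu/D$ be the expected numbers of vertices and edges in $R$. Since $td=(2D-1)\rho$, we have

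$$\Delta\xi^q/n\to\infty\qquad\text{and}\qquad Q^{td+2s^2}(n\xi)^D\le Q^{-1}. \tag{5}$$

Also $\nu\to\infty$. Summing over ordered pairs of intersecting edges, we have

$$\Gamma=\sum_{e\cap e'\ne\emptyset}\xi^{|e\cup e'|}\le m\,(D\Delta\xi^q+D^2\Delta_2)\le2D^2m^2/\nu. \tag{6}$$

By Chebyshev's inequality, for any fixed set of edges, the number that lie in $R$ is within $o(m)$ of its mean with probability $1-o(1)$.

Call a table *occupied* if it occurs in a pair of $R$. Tables are occupied independently, each with probability at most $n\xi$. We discard a pair $(f,v)\in R$ in any of the following cases.

1. The table $f$ occurs in another pair of $R$.
2. Some line through $f$ contains $D$ other occupied tables.
3. For some $Z$ with $|Z|\le L$, there are $L+1$ lines fitting $(f,Z)$ with $D$ occupied tables on each, all these tables being distinct and different from $f$.

Given $(f,v)\in R$, each case has probability $o(1)$. For the first two this follows from (5). For the third, Lemma 5 and (5) give the bound $Q^L\cdot O(Q^{-1})^{L+1}$. So with probability $1-o(1)$, both $R$ and the set of remaining pairs have size $(1+o(1))\nu$. We call the remaining pairs *sites*.

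Encode a table as a binary vector by writing, at each position, the unit vector of its symbol. Let $Y$ be the set of encoded sites. After squared distances are divided by $(1-\eta)S$, the set $Y$ is $D$-separated.

The data set has one point $x$ for every edge that consists of sites.

* In the binary version, $x$ is the encoding of any of these sites, with zeros written at the positions in the box of their line.
* In the real version, $x$ is the mean of the $D$ sites.

In both versions, $x$ is at squared distance $hS$ from each of its sites. A line that carries data has exactly $D$ sites, and it carries $O(n)$ copies of a single point.

The binary version attains equality in the triangle inequality of [19]: two sites of $x$ are at squared distance $2S$, and each is at squared distance $S$ from $x$. Real data need not obey that inequality, which is why $h$ can be smaller.

The next lemma says that a centroid can reach almost all data only through their sites.

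**Lemma 6.** *For every vector $c$, all but $O(1)$ of the lines that carry data satisfy*

$$\|x-c\|^2\ \ge\ (h-\epsilon)S+\min\Bigl(2S,\ \min_y\|y-c\|^2\Bigr),$$

*where $x$ is the data point of the line and $y$ ranges over its sites.*

*Proof.* We only need to consider *close* lines, meaning those with $\|x-c\|^2<(h+2-\epsilon)S$. We first show that a family of close lines with pairwise disjoint sets of sites has size $O(1)$.

Let $f$ be the table of a site on one of these lines. Write the other lines as $\{f+g_j+\lambda a_j\}$, where $f+g_j$ is the table of a site. All these sites are within distance $(1+\sqrt3)\sqrt S$ of $c$, so $g_j$ has at most $15S$ nonzero positions. Hence the index set $J_j$ has size at most $L$.

Each index set arises from $O(1)$ lines. If the family is large, the sunflower lemma therefore gives a large subfamily in which any two index sets intersect in the same set $Z$.

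In this subfamily, (F1) fails for at most $2^{|Z|+1}$ lines. Otherwise two lines would have offending words that agree on $Z$ and are both odd or both even. Their sum would be a nonzero even word of size at most $2(s-t)$.

Let $\gamma_j$ be the left side of (F2) for the $j$th line, and let $x_j$ be its data point. At the positions counted by $\gamma_j$, every other point of the subfamily agrees with the encoding of $f$. Thus $\|x_j-x_{j'}\|^2\ge\gamma_j+\gamma_{j'}$. If (F2) fails for $l$ lines, then (1) gives

$$(l-1)(h+2-\epsilon/2)\le l\,(h+2-\epsilon),$$

so $l\le6/\epsilon$. The remaining lines fit $(f,Z)$. There are at most $L$ of them, since $f$ was not discarded. This proves the claim.

By taking a maximal such family, we obtain $O(1)$ sites that together meet every close line. Let $y$ be one of them, so that $\|y-c\|^2\le8S$.

The boxes of two short lines through $y$ share fewer than $\eta S$ positions. So the corresponding vectors $x-y$ have inner product at most $\eta S$. If $l$ of these vectors satisfy $\langle x-y,c-y\rangle>\epsilon S/2$, then the Cauchy–Schwarz inequality applied to their sum gives

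$$l^2\epsilon^2/4\le8\,(l+l^2\eta),$$

so $l\le48/\epsilon^2$. Every other line through $y$ that carries data has

$$\|x-c\|^2=hS+\|y-c\|^2-2\langle x-y,c-y\rangle\ge(h-\epsilon)S+\|y-c\|^2.\qquad\square$$

We also need to know that sampling preserves mixing. The proof adapts the sequential sampling argument of [11]; see also [10].

**Lemma 7.** *If $H$ is $\epsilon$-mixing, then with probability $1-o(1)$ every $U\subseteq R$ contains at least $\bigl((|U|/\nu)^D-O(\epsilon)\bigr)m$ edges.*

*Proof.* First consider any $T\subseteq\Omega$. For a fixed short line, let $g(v)$ be the fraction of its tables $f$ with $(f,v)\in T$. Choosing $D$ tables independently instead of distinctly changes probabilities by at most $D^2/2^b\le\epsilon$. Apply mixing to $g$, and then Jensen's inequality over the lines. This shows that $T$ contains at least a fraction $(|T|/|\Omega|)^D-2\epsilon$ of all edges.

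Colour $\Omega$ with $l=\lceil D^2/\epsilon\rceil$ colours so that at most a fraction $\epsilon$ of the edges repeat a colour, and ignore those edges. Write $e(U)$ for the number of remaining edges inside $U$. Write $e(z,U)$ for the number of remaining edges through a vertex $z$ whose other vertices are in $U$.

Fix $\lambda\in[0,D]$ and put

$$F(U)=e(U)/m-\lambda|U|/\nu.$$

We show that, with probability $1-o(1)$,

$$\min_{U\subseteq R}F(U)\ \ge\ \min_{0\le x\le1}(x^D-\lambda x)-O(\epsilon). \tag{7}$$

Since $x^D$ is convex, applying (7) to a grid of values $\lambda$ with spacing $\epsilon$ proves the lemma.

Let $U_0$ minimise $F$, and let $\gamma>0$ be a small constant. For $i=1,\dots,l$, let $R_i$ contain each vertex of $R$ independently with probability $\gamma$. Let $T_i$ consist of all $z\in\Omega$ of colour $i$ such that

$$\gamma^{-q}\,e(z,U_{i-1}\cap R_i)<\lambda m/\nu.$$

Obtain $U_i$ from $U_{i-1}$ by replacing its vertices of colour $i$ with $T_i\cap R$.

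The left side of this test is an unbiased estimate of $e(z,U_{i-1})$. Denote its error by $\delta_z$. No edge has two vertices of colour $i$, so $F(U_i)-F(U_{i-1})\le\sum|\delta_z|/m$, where the sum is over the vertices $z\in R$ of colour $i$.

An edge through $z$ shares a second vertex with at most $D\Delta_2$ edges through $z$. Hence, by (5),

$$\mathbb E[\delta_z^2\mid z\in R]\le\gamma^{-2q}D\Delta_2\,\Delta\xi^q=o\bigl((m/\nu)^2\bigr).$$

By Markov's inequality, $F(U_l)\le F(U_0)+o(1)$ with probability $1-o(1)$.

Now $U_l=T\cap R$, where $T=\bigcup_iT_i$ is determined by one subset of each $R_i$. Condition on $R_1,\dots,R_l$. We may assume that their total size is at most $2l\gamma\nu$, so there are at most $2^{2l\gamma\nu}$ candidates for $T$. The vertices of the sets $R_i$ belong to $R$. The other vertices belong to $R$ independently, with a probability between $(1-l\gamma)\xi$ and $\xi$.

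Fix a candidate $T$. Janson's inequality [13] says that an edge count falls below its mean by $\epsilon m$ with probability at most $\exp(-\epsilon^2m^2/2\Gamma)$. Forcing vertices into $R$ only increases the count. Use this for $e(T\cap R)$, together with (6), and use Chernoff's bound for $|T\cap R|$.

If $l\gamma\le\epsilon$, the first paragraph now shows that $F(T\cap R)$ is at least the right side of (7), except with probability $2\exp(-\epsilon^2\nu/4D^2)$. For small enough $\gamma$, a union bound over the candidates completes the proof. □

## 4 Bound for Clustering

We are now ready for the main theorem. UGC [15] states that for every $\delta>0$ and a large enough label set, it is **NP**-hard to distinguish unique games of value at least $1-\delta$ from those of value at most $\delta$. We use the standard equivalent form in which the constraint graph is bipartite and regular on each side. A proof of UGC has been announced [18], but we keep it as an assumption.

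**Theorem 1.** *Assume UGC and $\mathbf{NP}\not\subseteq\bigcap_{\delta>0}\mathbf{BPTIME}(2^{n^\delta})$. Let $k$ and the dimension be part of the input, and let the centroids be arbitrary real vectors. Then no randomised polynomial-time algorithm approximates*

1. *K-means of binary data within $1.369$;*
2. *K-means of real data within $1.38$;*
3. *K-median of binary data, under the $L_1$ cost, within $1.416$.*

The proof starts from the covering problem of [2]. We recall the standard argument to obtain the exact form that we need.

**Lemma 8** ([2, 4])**.** *Assume UGC, and fix $D\ge3$ and a rational $\epsilon\in(0,1)$. It is **NP**-hard to distinguish the following cases for a list $H$ as in Section 3.*

* *Yes: some set of $|V|/q$ elements meets all but a fraction $2\epsilon$ of the tuples.*
* *No: $H$ is $\epsilon$-mixing.*

*Proof.* Define a distribution on $\mathbb Z_q^D$ as follows. With probability $1/q^2$, all entries are zero. Otherwise one random entry is zero, and the others are independent uniform nonzero values. The entries are uniform and pairwise independent. Mix in the uniform distribution with weight $\epsilon$, so that the support is full.

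Given a unique game with label set $\Lambda$, let $V$ consist of the pairs $(v,z)$, where $v$ is a right vertex and $z\in\mathbb Z_q^\Lambda$. To generate a tuple, choose a left vertex $u$ and $D$ independent neighbours $v_i$. Let $\pi_i$ be the constraint mapping labels of $v_i$ to labels of $u$. Draw $z_1,\dots,z_D$ coordinatewise from the distribution above, and output the pairs $(v_i,z_i\circ\pi_i)$. Listing all outcomes with their multiplicities takes polynomial time.

If a labelling satisfies a fraction $1-\delta$ of the constraints, take the pairs $(v,z)$ in which $z$ vanishes at the label of $v$. They miss at most a fraction $\epsilon+D\delta$ of the tuples.

For the other case, let $g:V\to[0,1]$, and let $g_u(z)$ be the average of $g(v,z\circ\pi)$ over the neighbours of $u$. Mossel's theorem [17, 4] applies to any pairwise independent distribution with full support. It gives constants $\tau>0$ and $j$, independent of $\Lambda$, such that

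$$\Bigl|\mathbb E\prod_ig_u(z_i)-(\mathbb E\,g_u)^D\Bigr|\le\epsilon/2$$

whenever all degree-$j$ influences of $g_u$ are at most $\tau$. If this condition fails for a fraction $\epsilon/2$ of the vertices $u$, influence decoding [16] gives a labelling of value $\Omega(\epsilon\tau^2/j)$. For small $\delta$ this is impossible, and Jensen's inequality over $u$ shows that $H$ is $\epsilon$-mixing. □

*Proof of Theorem 1.* Apply the construction of Section 3 to $H$, with the smallest allowed $Q$, and set $k=\lceil(1/q+\epsilon)\nu\rceil$. All statements below hold with probability $1-o(1)$. For K-median, optimal centroids can be taken to be binary, and then $L_1$ distances are squared Euclidean distances.

Consider the Yes case. Put a centroid at every site $(f,v)$ with $v$ in the covering set. This uses $(1/q+o(1))\nu$ centroids and serves all but $O(\epsilon)m$ data points at cost $hS$.

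Every table has at least $N$ neighbours along short lines. So this graph has a dominating set containing a fraction $O((\log N)/N)=o(\xi)$ of the tables. Add these $o(\nu)$ tables as centroids. Every data point is now within squared distance $6S$ of a centroid. The total cost is at most

$$(h+O(\epsilon))\,Sm. \tag{8}$$

Consider the No case, and let $O$ be any set of $k$ centroids. For a site $y$, put

$$r(y)=\min\Bigl(2,\ \min_{c\in O}\frac{\|y-c\|^2}{(1-\eta)S}\Bigr).$$

By Lemma 6, a data point with sites $y_1,\dots,y_D$ costs at least $\bigl(h+\min_ir(y_i)-2\epsilon\bigr)S$. There are $O(kn)$ exceptions, which is $o(m)$ by (5).

Let $U_\tau$ be the set of sites with $r(y)>\tau$. Summing over the data and using Lemma 7, we get

$$\sum_x\Bigl(h+\min_ir(y_i)\Bigr)=\int_{-h}^2\#\{\text{edges inside }U_\tau\}\,d\tau\ \ge\ m\left(h+\int_0^2\Bigl(\frac{|U_\tau|}{|Y|}\Bigr)^Dd\tau-O(\epsilon)\right).$$

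The last integral is the expected minimum of $r$ over $D$ independent sites. Apply Lemma 3 to the rescaled set $Y$, with $\kappa=1/q+O(\epsilon)$. The total cost is at least

$$\left(h+\frac{(1-1/q)^D}{B^q}-O(\epsilon)\right)Sm. \tag{9}$$

It remains to choose the parameters. For the function $A$ of Lemma 2, the integral bound in Lemma 3 equals $(q/D)^{D/q}+D^{-D/q}$. For the function of Lemma 1 it equals

$$1-\theta+\frac Dq\,\theta\psi-\frac D{q^2}\,\Phi,$$

where

$$\psi=\frac1{\omega-1}\int_1^\omega w^{1/q}\,dw\le\Bigl(\frac{1+\omega}2\Bigr)^{1/q},\qquad\Phi=\int_0^1w^{1/q}\varphi(w)\,dw.$$

The integral $\Phi$ equals $\alpha\,\mathrm{Beta}(\frac12+\frac1q,\frac32)$ minus a correction from the two intervals where $w(1-w)<4\alpha^2$.

* For $D=100$ and $\alpha=0.024$, we get $\Phi\ge0.03680-0.00106>0.0357$.
* For $D=16$ and $\alpha=0.09$, we get $\Phi\ge0.1216-0.0109>0.11$.

The following choices satisfy the assumptions of Lemmas 1–3.

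| Problem | $D$ | $A$ | $h$ | $B$ | $1+\frac{(1-1/q)^D}{hB^q}$ |
|---|---|---|---|---|---|
| binary K-means | $100$ | Lemma 1, $\alpha=0.024$, $\omega=1.4$ | $1$ | $0.99981$ | $>1.3691$ |
| real K-means | $16$ | Lemma 1, $\alpha=0.09$, $\omega=1.8$ | $15/16$ | $0.99513$ | $>1.3805$ |
| binary K-median | $11$ | Lemma 2 | $1$ | $0.972$ | $>1.4168$ |

Fix $\epsilon$ so small that the ratio of (9) to (8) exceeds the bound in the theorem. This choice does not depend on $t$.

There are $2^{O(Q^d)}$ tables, and $Q^d=O(n^{4D^2/t})$. A polynomial-time approximation algorithm would therefore solve the problem of Lemma 8 in randomised time $2^{O(n^{4D^2/t})}$. Since $t$ is arbitrary, this contradicts our assumption on **NP**. □

## 5 A gap example

We finish with an example that needs no complexity assumption. The standard linear relaxation gives each candidate centroid a fractional opening, with total at most $k$. Each data point is assigned fractionally, using each candidate at most to the extent that it is open.

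**Theorem 2.** *For every $\delta>0$ there are a real data set, a number $k$, and a finite candidate set such that any $k$ centroids, anywhere in the space, cost at least $\frac85-\delta$ times the value of the relaxation.*

Adding candidates only lowers the value of the relaxation, so a finer candidate set does not help.

*Proof.* Let $D=2$, let $V=\{v\}$, and let $H$ consist of the tuple $(v,v)$. This list is $\epsilon$-mixing for every $\epsilon$. Take the real version of the data with $Q$ large, and let $k=\lceil(\frac12+\epsilon)\nu\rceil$. Opening every site to the extent $\frac12$ is feasible and costs at most $(\frac12+o(1))Sm$.

We claim that (2) holds for $2$-separated sets with $A(w)=w+w(1-w)/2$ and $\omega=1$. Write $\sigma=\sum_yw_y^2\le W$. By (3), it suffices to show that

$$W-\sigma+\sum_yw_yX_y\ \ge\ (W-\sigma)W/2.$$

This is clear for $W\le2$. The graph has no triangles, so by the Motzkin–Straus theorem the sum of $w_yw_z$ over ordered adjacent pairs is at most $W^2/2$. Hence $\sum_yw_yX_y\ge W^2/2-\sigma$. The claim reduces to $W-2\sigma+\sigma W/2\ge0$, which holds for $W\ge2$.

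For this function, Lemma 3 applies with $B=\frac56$ and $\kappa=\frac12+O(\epsilon)$. As in the proof of (9), any $k$ centroids cost at least

$$\left(\frac12+\frac{1/4}{5/6}-O(\epsilon)\right)Sm=\left(\frac45-O(\epsilon)\right)Sm.$$

For small enough $\epsilon$, the ratio is at least $\frac85-\delta$. □

## References

[1] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

[2] A. Anand and E. Lee. Separating k-median from the supplier version. In *Integer Programming and Combinatorial Optimization*, 2024.

[3] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. In *International Colloquium on Automata, Languages and Programming*, 2011.

[4] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18, 2009.

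[5] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. In *IEEE Symposium on Foundations of Computer Science*, 2012.

[6] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[7] V. Cohen-Addad and Karthik C. S. Inapproximability of clustering in $L_p$ metrics. In *IEEE Symposium on Foundations of Computer Science*, 2019.

[8] V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson Coverage Hypothesis: Inapproximability of k-means and k-median in $L_p$ metrics. In *ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[9] I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory*, 49, 2003.

[10] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 20, 2002.

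[11] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

[12] F. Grandoni, R. Ostrovsky, Y. Rabani, L. J. Schulman, and R. Venkat. A refined approximation for Euclidean k-means. arXiv:2107.07358, 2021.

[13] S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1, 1990.

[14] T. Kanungo, D. M. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry: Theory and Applications*, 28, 2004.

[15] S. Khot. On the power of unique 2-prover 1-round games. In *ACM Symposium on Theory of Computing*, 2002.

[16] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.

[17] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19, 2010.

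[18] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[19] N. Tatti. Approximation bound for K-means clustering of binary data. Manuscript.
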